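# How Well Can Clients Be Grouped: Tight Approximation Bounds for Utility Maximization in Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Kountouris and Zhang partition the clients of a federated learning (FL) system so as to maximize their total utility. A client's utility grows with the data volume of its group and with the cosine between its update and the group's aggregate. Since the aggregate is a sum, collaborators that all differ from a client can cancel one another and serve it perfectly. We ask how much such *complementary* collaborators are worth and whether they can be found efficiently. Suppose that dataset sizes differ by a factor of at most $\rho$ and update norms by a factor of at most $\kappa$. We prove that the largest factor by which complementarity can reduce the total loss is $\Theta(\sqrt\rho+\log\kappa/\log\log\kappa)$. Unless P = NP, the same expression is the best approximation ratio achievable in polynomial time. We attain it with a scheme that compares clients only in pairs. In contrast, greedy hierarchical merging of $N$ clients can lose a factor $\Omega(\log N)$ even when $\rho=\kappa=1$.

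## 1 Introduction

Federated learning lets organizations train a model together while their data stay local. In the cross-silo setting, each organization judges the model on its own distribution. A larger group supplies more samples but may pull the model in the wrong direction, so the server must decide who trains with whom.

Sun, Kountouris and Zhang [1] turn this decision into an optimization problem. From a generalization bound they derive a utility that combines the group's data volume with the cosine between a client's update and the aggregated update. They recommend collaborators with many samples and similar data. Their hierarchical clustering-based collaborative training (HCCT) scheme merges groups greedily, with no guarantee on the value of the resulting partition.

However, their utility rewards more than similarity. Two large hospitals with opposite biases may each be a poor partner for a small clinic, while their average is an ideal one. In this work, we ask how much is lost by ignoring such combinations, and how much of that loss an efficient server can recover. We make the following contributions.

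- We show that the worst-case gain from complementarity is $\Theta(\sqrt\rho+\log\kappa/\log\log\kappa)$. Dataset sizes and update norms enter the aggregate in the same way, yet their effects are of very different orders.
- We design a polynomial-time scheme with this approximation ratio, for any number of clients and any dimension.
- We prove that improving the ratio by more than an absolute constant is NP-hard, for every fixed $\rho$ and $\kappa$. In the worst case, grouping by similarity and data volume is therefore as good as any efficient rule, up to a constant.
- We show that the ratio of HCCT is not bounded by any function of $\rho$ and $\kappa$.

**Organization.** Section 2 reviews earlier work, and Section 3 gives the model and an example. Section 4 quantifies complementarity. Sections 5 and 6 present the scheme and its optimality, Section 7 examines HCCT, and Section 8 concludes. The longer proofs are in the appendices.

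## 2 Related Works

**Collaboration structures in FL.** Cosine similarity of updates was used to cluster clients in [5]. FedCollab [2] minimizes a data-volume term plus a weighted mean of pairwise distances, and its local search is guaranteed only to reach a local optimum. The objective of [1] instead measures the distance to the aggregate, which is what permits cancellation. That paper describes its problem as NP-hard but does not study approximation.

**Game theoretic approaches.** Donahue and Kleinberg [3] compute an optimal partition in a mean estimation model. There, clients are distinguished only by their sample sizes, and errors are weighted by those sizes. Hasan [4] obtains welfare guarantees for pairwise additive utilities through correlation clustering. Neither result applies to the objective of [1].

**Approximation algorithms for clustering.** For $\rho=\kappa=1$, the problem is the spherical clustering objective of [6]. It is then a facility location problem with squared distances, and a constant ratio follows from Jain and Vazirani [7]. This reduction fails in general, because a group's opening cost depends on its members and its center cannot be chosen freely. We know of no earlier guarantee or hardness of approximation for the general case.

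Our first stage adapts the primal-dual method of [7], as used for cellular clustering in [8], with penalties as in [9]. The radii and pivots of our last stage follow Mettu and Plaxton [10]. Lower bounds for greedy merging with a prescribed number of clusters appear in [11].

## 3 Preliminaries

### 3.1 Cross-Silo FL

Client $i\in\{1,\dots,N\}$ has dataset size $D_i$ and a nonzero update $g_i\in\mathbb R^M$. Inputs to algorithms are rational. For a group $S$, write $D(S)=\sum_{j\in S}D_j$. In [1], the utility of $i\in S$ is
$$U_i(S)=-\frac{\alpha}{D(S)}+\cos\Big(g_i,\sum_{j\in S}D_jg_j\Big)+\beta,$$
where $\alpha>0$. Problem (P1) of [1] asks for a partition, into any number of groups, that maximizes the total utility.

The offset $\beta$ is arbitrary, so ratios of utilities carry no information. We use the shortfall from the ideal value $1+\beta$, which plays the role of the test error bound in [1].

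Let $u_i=g_i/\|g_i\|$ be the *direction* of client $i$ and $w_i=D_i\|g_i\|$ its *weight*. Let $z_S$ be the direction of $\sum_{j\in S}w_ju_j$. If this sum vanishes, we take $z_S$ to be a unit vector in an extra coordinate, so that the cosine is zero. With $a=2\alpha$, the *loss* of a group is
$$L(S)=2\sum_{i\in S}\big(1+\beta-U_i(S)\big)=\sum_{i\in S}\Big(\frac a{D(S)}+\|u_i-z_S\|^2\Big).\tag{1}$$
The loss of a partition is the sum over its groups, and $\mathrm{OPT}$ denotes the minimum. The minimizers are exactly the solutions of (P1).

For integers $\rho,\kappa\ge1$, an instance has *imbalance* $(\rho,\kappa)$ if $D_i\le\rho D_j$ and $\|g_i\|\le\kappa\|g_j\|$ for all $i,j$. After rescaling the sizes, the updates and $a$, we assume
$$1\le D_i\le\rho,\qquad 1\le w_i\le W:=\rho\kappa.$$
In particular, the data terms of any group sum to at most $a$. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, except in the limit $\theta\to0$ of Section 7.

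### 3.2 Motivating Example

Take unit updates and $a=n$. There are $n$ small clients, each with one sample and direction $e_1$. There are also two large clients, each with $\rho=n^2$ samples, at angles $\pm60^\circ$ from $e_1$.

| Pattern | Total loss |
|---|---|
| Everyone trains alone | $n^2+2/n$ |
| Small clients together, large clients alone | $n+2/n$ |
| Small clients with one large client | $n+O(1)$ |
| Small clients with both large clients | $2+(n+2)/(2n+1)$ |

Either large client supplies enough data but spoils the direction. Together they reduce the loss by a factor of order $\sqrt\rho$.

## 4 Problem Formulation

To isolate this effect, we charge each client for its mean distance to its collaborators, in the spirit of [2]. Define the *pairwise loss*
$$\tilde L(S)=\sum_{i\in S}\Big(\frac a{D(S)}+\Delta_i(S)^2\Big),\qquad \Delta_i(S)=\frac{\sum_{j\in S}w_j\|u_i-u_j\|}{\sum_{j\in S}w_j},$$
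and let $\widetilde{\mathrm{OPT}}$ be its minimum over partitions. This loss gives no credit for cancellation. We also use
$$\hat L(S)=|S|\Big(\frac a{D(S)}+\operatorname{diam}(S)^2\Big),\qquad \operatorname{diam}(S)=\max_{i,j\in S}\|u_i-u_j\|.$$

**Lemma 1.** *For $i\in S$, we have $\|u_i-z_S\|\le2\Delta_i(S)$. Hence $L(S)\le4\tilde L(S)\le4\hat L(S)$.*

*Proof.* Let $v$ be the $w$-weighted mean of the directions in $S$. Then $\|u_i-v\|\le\Delta_i(S)\le\operatorname{diam}(S)$, and $\|z_S-v\|=1-\|v\|\le\|u_i-v\|$. ∎

The ratio $\widetilde{\mathrm{OPT}}/\mathrm{OPT}$ measures the value of complementarity. Let $\tau(\kappa)$ be the least positive integer with $\tau^\tau\ge\kappa$, so that $\tau(\kappa)=\Theta(\log\kappa/\log\log\kappa)$ for large $\kappa$. Set
$$\Gamma(\rho,\kappa)=\sqrt\rho+\tau(\kappa).$$

**Theorem 1.** *The supremum of $\widetilde{\mathrm{OPT}}/\mathrm{OPT}$ over instances of imbalance $(\rho,\kappa)$ is $\Theta(\Gamma(\rho,\kappa))$.*

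*Proof.* See Appendix C. ∎

**Remark 1.** The two terms have different causes. The first is illustrated in Section 3.2. The second arises when clients lie at many scales of distance from a common direction, and the remote ones have larger updates. The remote clients then pull the aggregate away from the close ones, so the scales must be kept apart. Complementary clients with still larger updates can hold the aggregate in place and let all scales share one group.

## 5 Cover, Reserve and Absorb Scheme

Our scheme, called CRA, has three stages. It covers most clients by balls, reserves enough data for each ball, and then absorbs the remaining clients.

Let $\gamma\ge8$ be the least integer with $\gamma^2\ge\rho$ and $\gamma^\gamma\ge\min\{\kappa,N\}$, and put $\Lambda=4W^3$. Distances between clients always refer to their directions, and
$$B(c,r)=\{i:\|u_i-u_c\|\le r\}.$$
Client $i$ has *class* $\delta\in\{1,2,4,\dots\}$ if $\delta\le D_i<2\delta$. Put $R_\delta=a/\min\{\delta,\gamma\}$.

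A *cell* is a ball $B(c,r)$ centered at a client. It has an opening *price* and a *fee* of $r^2$ per client served. There are two kinds, each indexed by an integer $j\ge0$.

| Kind | Fee $r^2$ | Requirement | Price |
|---|---|---|---|
| Plain | $a4^{-j}$ | $4^j\le\rho N$ | $a$ |
| Type $(\delta,j)$ | $R_\delta4^{-j}$ | contains at least $4^j$ clients of class $\delta$ | $a/\delta$ |

The *penalty* $h_i$ of client $i$ is the least $h\in\{4^k:k\in\mathbb Z\}$ such that
$$|B(i,\sqrt h)|\ge\Lambda a/h.\tag{2}$$
A *cover* opens some cells and, for each client, either assigns it to an open cell containing it or *defers* it. Its cost is the sum of the prices, the fees of assigned clients and the penalties of deferred clients.

**Stage 1: Cover.**

1. Raise a value $v_i$ for every client at unit speed, starting from zero. A cell $f$ of radius $r_f$ becomes *tight* when $\sum_{i\in f}(v_i-r_f^2)^+$ reaches its price. All its clients that are still growing then stop, with $f$ as their *witness*. A growing client also stops, and is deferred, when $v_i=h_i$. Ties are broken arbitrarily.
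2. Call $i\in f$ a *contributor* to $f$ if $v_i>r_f^2$. Scan the tight cells by nonincreasing radius, and keep a cell unless it shares a contributor with one already kept.
3. Assign each client that is not deferred to its witness, if the witness was kept. Otherwise assign it to a kept cell that caused its witness to be rejected.

A nonempty set of clients assigned to one cell is a *block*.

**Stage 2: Reserve.**

1. For each type $(\delta,j)$, with radius $r$, choose a maximal family of blocks whose centers are more than $4r$ apart. These are the *leaders*. Merge every other block of that type into a leader whose center is within $4r$ of its own.
2. For each $\delta$, process $j=0,1,\dots$ in order. Each leader block $C$ of type $(\delta,j)$ reserves $\min\{|C|,\lceil4^j/2\rceil\}$ clients of class $\delta$ from its cell that are not yet reserved.
3. Move every reserved client, deferred or not, to the block that reserved it.

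Let $\Pi_0$ be the family of resulting nonempty groups, and let $Z$ be the set of clients that are still deferred.

**Stage 3: Absorb.** Write $r_i=\sqrt{h_i}$ and $A_i=B(i,r_i)$.

1. Scan $Z$ by nondecreasing $r_i$. Attach $i$ to an earlier *pivot* within distance $2r_i$, if there is one. Otherwise make $i$ a pivot, attached to itself.
2. For every pivot $p$ with $|Z\cap A_p|\ge|A_p|/2$, make $Z\cap A_p$ a new group. Let $\Pi_1$ consist of these groups and those of $\Pi_0$.
3. A *host* of a remaining client $i$ is a group $G\in\Pi_1$ with $G\subseteq B(i,4r_i)$ and $|G|\ge2W^2a/h_i$. Every client that has a host selects one.
4. Group the clients without a host by their pivot and their penalty.
5. For each host $G$ and value $h$, consider the clients of penalty $h$ that selected $G$. If there are at least $a/h$ of them, they form a new group. Otherwise they join $G$.

### 5.1 Discussions

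**Information required.** CRA reads the dataset sizes, the pairwise cosines, $a$ and the bounds $\rho,\kappa$. It never forms an aggregated update.

**Computational complexity.** There are polynomially many cells, and each penalty has $O(\log(2N))$ candidate values. Stage 1 has at most $N$ stopping events, each found by solving piecewise linear equations with integer slopes at most $N$. Every geometric test compares a cosine with a rational number and can be decided exactly by squaring. Thus CRA runs in time polynomial in the input length.

## 6 Approximation Analysis

**Theorem 2.** *On every instance of imbalance $(\rho,\kappa)$, CRA returns a partition $\Pi$ with*
$$L(\Pi)\le4\tilde L(\Pi)=O\big(\Gamma(\rho,\min\{\kappa,N\})\big)\cdot\mathrm{OPT}.$$

*Proof.* We combine four lemmas from Appendix A. Applying Lemma 2 to each optimal group gives a cover of cost $O(\gamma)\mathrm{OPT}$. By Lemmas 3 and 4,
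$$\hat L(\Pi_0)+\sum_{i\in Z}h_i=O(\gamma)\mathrm{OPT}.$$
Lemma 5 then gives $\tilde L(\Pi)=O(\gamma)\mathrm{OPT}$, and Lemma 1 completes the proof. ∎

CRA makes no attempt to find complementary clients. The next theorem shows that no efficient attempt improves its worst-case ratio by more than a constant.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for all fixed $\rho,\kappa$. Unless P = NP, no polynomial-time algorithm returns a partition of loss at most $c_0\Gamma(\rho,\kappa)\,\mathrm{OPT}$ on every instance of imbalance $(\rho,\kappa)$.*

*Proof.* We encode a Boolean formula so that its clauses compete for complementary clients. The instances are built in Appendix B, and the argument is completed in Appendix C. ∎

**Corollary 1.** *Assume P ≠ NP. With equal update norms and unrestricted dataset sizes, no ratio $N^{1-\eta}$ with fixed $\eta>0$ is achievable in polynomial time. With equal dataset sizes and unrestricted update norms, the best achievable ratio is $\Theta(\log N/\log\log N)$.*

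*Proof.* See Appendix C. ∎

## 7 Comparison with HCCT

HCCT starts from singletons and repeatedly performs the merge that decreases $L$ the most, until no merge decreases it. For nearly parallel updates of equal weight, it behaves like Ward's method (see [11]). This gives a simple separation from CRA.

**Proposition 1.** *For every $N=4^d$ with $d\ge1$, there is an instance with $\rho=\kappa=1$ on which HCCT has loss at least $\frac1{16}\log_2N\cdot\mathrm{OPT}$.*

*Proof.* Fix $1\le s_1<\dots<s_d<\sqrt2$ and orthonormal vectors $e_0,\dots,e_d,f_1,\dots,f_{2^d}$. Client $(\sigma,k)\in\{\pm1\}^d\times\{1,\dots,2^d\}$ has one sample and update $e_0+\theta x_{\sigma,k}$, where
$$x_{\sigma,k}=f_k+\tfrac12\sum_{l=1}^d\sigma_ls_le_l.$$
All norms are equal. Put $a=2^d\theta^2$ and let $\theta\to0$ with $d$ fixed. Then $L(S)=\theta^2(2^d+V(S)+o(1))$, where $V(S)$ is the sum of squared distances of the points $x_i$, $i\in S$, to their mean $\mu_S$. Merging $S$ and $S'$ increases the total of $V$ by $\frac{|S||S'|}{|S|+|S'|}\|\mu_S-\mu_{S'}\|^2$.

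An *$l$-face* is a set of clients obtained by fixing $k$ and $\sigma_{l+1},\dots,\sigma_d$. Suppose that $l<d$ and that the current groups are $l$-faces and $(l+1)$-faces, with at least one $l$-face. Its sibling in the enclosing $(l+1)$-face is then also a group. Merging the two increases $V$ by $2^{l-1}s_{l+1}^2<2^d$, so this merge decreases $L$. Groups in different $(l+1)$-faces have at least $2^l$ members each, and their means are more than $s_{l+1}$ apart. Merging them is strictly worse.

For small $\theta$, HCCT therefore builds all the $d$-faces. Later merges cannot decrease the total of $V$, so its final loss exceeds $\theta^2Nd/4$. Grouping the clients by $\sigma$ instead has loss $\theta^2(2N-2^d+o(1))<2\theta^2N$. ∎

## 8 Conclusions

We determined, up to absolute constants, both the value of complementary collaborators and the best polynomial-time approximation ratio for the client utility maximization problem. The two coincide. Complementarity can be worth a large factor, but unless P = NP, a server cannot secure that factor efficiently in the worst case.

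These results concern the objective of [1], which is a surrogate for test error. The constants in Theorem 2 are large, and we do not claim that CRA outperforms HCCT on small systems. Our hard instances have dimension growing with $N$, and the best ratio in fixed dimension remains open.

## Appendix A: Lemmas for Theorem 2

**Lemma 2.** *The members of any group $S$ can be covered at cost $O(\gamma)L(S)$.*

*Proof.* Put $n=|S|$, $L=L(S)$, $\lambda=L/n$ and $\bar D=D(S)/n$. The data terms in (1) give
$$a/\bar D\le L,\qquad\lambda\ge a/D(S)\ge a/(\rho n).\tag{3}$$
Let $c$ be a member closest to $z_S$, and put $q_i=\|u_i-u_c\|^2$. Then $q_i\le4\|u_i-z_S\|^2$, so $\sum_{i\in S}q_i\le4L$.

**Choosing a class.** We claim that some class $\delta\ge\bar D/4$ has
$$k\ge\frac{D(S)}{12\gamma\min\{\delta,\gamma\}}\tag{4}$$
members in $S$. The classes below $\bar D/4$ hold less than half of the data of $S$. If (4) failed for all the other classes, they would hold at most
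$$\frac{D(S)}6\sum_{\delta\le\rho}\Big(\frac1\gamma+\frac\delta{\gamma^2}\Big)\le\frac{D(S)}6\Big(\frac{1+\log_2\rho}\gamma+\frac{2\rho}{\gamma^2}\Big)\le\frac{D(S)}2,$$
where we used $\rho\le\gamma^2$ and $\gamma\ge8$. This is a contradiction.

Fix such a class. By (3) and (4),
$$a/\delta\le4L,\qquad k\ge R_\delta/(12\gamma\lambda),\qquad 8L/k\le96\gamma^2\lambda/\bar D.$$
Suppose that a number $x$ satisfies
$$\max\{24\gamma\lambda,\ 96\gamma^2\lambda/\bar D\}\le x\le R_\delta.\tag{5}$$
Choose $j\ge0$ with $x\le R_\delta4^{-j}<4x$. Then $4^j\le R_\delta/x\le k/2$. By Markov's inequality, at least $k/2$ members of class $\delta$ have $q_i\le8L/k\le x$. Hence there is a cell of type $(\delta,j)$ centered at $c$ with fee in $[x,4x)$.

**Deferring remote members.** Defer every $i\in S$ with $q_i\ge\Lambda\rho\lambda$. At least $n/2$ members $i'$ have $q_{i'}\le8\lambda$, and their squared distance from $i$ is at most $2q_i+16\lambda\le6q_i$. By (3), $\Lambda a/(6q_i)\le n/6$. Thus (2) holds for all $h\ge6q_i$, and $h_i\le24q_i$. The penalties sum to at most $96L$.

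**Covering the other members.** Put $x_t=24\gamma^t\lambda$. Place each other member $i$ in *shell* $t$, where $t\ge1$ is least with $q_i\le x_t$. Then $x_t\le\gamma(24\lambda+q_i)$, so these values sum to at most $28\gamma L$ over all members. Moreover,
$$q_i\le\min\{\Lambda\rho,4N\}\,\lambda\le4\gamma^{3\gamma+8}\lambda,$$
so at most $4\gamma$ shells are nonempty. One cell of price $a/\delta$ per shell therefore has total price at most $16\gamma L$. We distinguish two cases.

*Case 1: $a>4\gamma L$.* Then $\bar D>4\gamma$ by (3), so every $x_t$ satisfies the left inequality of (5). If $x_t\le R_\delta$, use the cell constructed above with $x=x_t$. Otherwise, note that $q_i\le4L<a/\gamma\le R_\delta$ for all $i\in S$. The ball $B(c,\sqrt{R_\delta})$ is therefore a cell of type $(\delta,0)$ containing $S$, and its fee is less than $x_t$.

*Case 2: $a\le4\gamma L$.* If $t\ge3$ and $x_t\le a/\gamma$, then (5) holds for $x_t$, and we use the corresponding cell. If $x_t>a$, give each member $i$ of the shell the plain cell $B(i,\sqrt a)$, whose price and fee together are $2a<2x_t$. At most three shells remain, and each satisfies $a/(\rho N)\le x_t\le a$. Cover each by a plain cell centered at $c$ with fee in $[x_t,4x_t)$. These prices sum to at most $12\gamma L$.

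In both cases the total cost is at most $96L+(4\cdot28+16+12)\gamma L$. ∎

**Lemma 3.** *After Stage 1, a client assigned to a cell of radius $r$ is within $3r$ of its center. The prices of the kept cells, the fees of the assigned clients and the penalties of the deferred clients sum to at most twice the cost of any cover.*

*Proof.* Throughout the process, $v_i\le h_i$, and $\sum_{i\in f}(v_i-r_f^2)^+$ is at most the price of $f$. Summing these inequalities over a cover shows that its cost is at least $\sum_iv_i$. Kept cells are tight and have disjoint sets of contributors, so their prices sum to at most $\sum_iv_i$.

Let client $i$ have witness $f$. No client of $f$ stops later than $i$, so every contributor $j$ to $f$ has $v_j\le v_i$. Since $f$ has a contributor, $r_f^2<v_i$. If $i$ is assigned to another cell $f'$, then $r_{f'}\ge r_f$ and the two cells share a contributor $j$. Hence $r_{f'}^2<v_j\le v_i$, and $i$ is within $2r_f+r_{f'}\le3r_{f'}$ of the center of $f'$. Thus every client pays a fee or penalty of at most $v_i$. ∎

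**Lemma 4.** *Stage 2 can make all its reservations. Moreover, $\hat L(\Pi_0)+\sum_{i\in Z}h_i$ is at most $396$ times the sum bounded in Lemma 3.*

*Proof.* Different classes do not compete for clients, and leader cells of the same type are disjoint. Consider a leader cell of type $(\delta,j)$ with radius $r$. For each $j'<j$, it meets at most one leader cell of type $(\delta,j')$. Indeed, those cells have radius $r'\ge r$, and two of them meeting it would have centers within $2r'+2r\le4r'$.

At most $\sum_{j'<j}4^{j'}<4^j/3$ of its clients of class $\delta$ have therefore been reserved before its turn. At least $\lceil4^j/2\rceil$ remain.

A leader block $C$ of type $(\delta,j)$ lies within $7r$ of its center. The resulting group has at most $2|C|$ members, diameter at most $14r$, and at least $\delta\min\{|C|,4^j/2\}$ samples. Since $a/(\delta4^j)\le r^2$, its value of $\hat L$ is at most
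$$\frac{2a}\delta+\frac{4|C|a}{\delta4^j}+392|C|r^2\le\frac{2a}\delta+396|C|r^2.$$
A plain block $C$ only loses members, so its group has $\hat L\le a+36|C|r^2$. Finally, the set of deferred clients only shrinks. ∎

**Lemma 5.** *Stage 3 returns a partition $\Pi$ with $\tilde L(\Pi)\le8\hat L(\Pi_0)+144\sum_{i\in Z}h_i$.*

*Proof.* We bound each kind of group in turn.

**Groups formed at pivots.** If pivot $p'$ precedes pivot $p$, their distance exceeds $2r_p\ge r_p+r_{p'}$. The balls $A_p$ are therefore disjoint.

Every $j\in Z\cap A_p$ has $r_j\ge r_p$. Otherwise $r_j\le r_p/2$, and the pivot of $j$ would precede $p$ and lie within $2r_j+r_p\le2r_p$ of it.

By (2), a group $G=Z\cap A_p$ formed in step 2 has $|G|h_p\ge\Lambda a/2\ge a$. Hence
$$\hat L(G)\le a+4|G|h_p\le5\sum_{j\in G}h_j.\tag{6}$$

**Clients without a host.** Fix a pivot $p$ to which such clients are attached, and let $i$ be one of them with the largest penalty. Then $h_i\ge h_p$ and $A_p\subseteq B(i,3r_i)$. No group was formed at $p$, since it would be a host of $i$. Thus more than $\Lambda a/(2h_p)$ clients of $A_p$ belong to groups of $\Pi_0$.

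For such a client $j$, in group $G$, put $b_j=a/D(G)+\operatorname{diam}(G)^2$. Suppose that $b_j\le h_i/\Lambda$. Then $\operatorname{diam}(G)\le r_i$ and
$$|G|\ge D(G)/\rho\ge\Lambda a/(\rho h_i)\ge2W^2a/h_i,$$
so $G$ is a host of $i$, a contradiction. It follows that
$$\sum_{j\in A_p\setminus Z}b_j\ge\frac{a\,h_i}{2h_p}.$$

Step 4 forms at most $1+\log_4(h_i/h_p)\le h_i/h_p$ groups for this pivot, and the data terms of each sum to at most $a$. Since the balls $A_p$ are disjoint, the data terms of all groups from step 4 sum to at most $2\hat L(\Pi_0)$. A group with penalty $h$ has diameter at most $4\sqrt h$, which adds at most $16h$ per member.

**New groups in step 5.** Such a group has at least $a/h$ members and diameter at most $8\sqrt h$. Its value of $\hat L$ is at most $65h$ per member.

**Enlarged hosts.** Let $Y$ be the set of clients that join $G\in\Pi_1$, and put $H=\sum_{i\in Y}h_i$. Their penalties are powers of four, each at least $2W^2a/|G|$, and fewer than $a/h$ of them have penalty $h$. Therefore
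$$|Y|\le\frac43\cdot\frac{|G|}{2W^2}\le\frac{|G|}{W^2}.$$
For $c\in G$, the Cauchy–Schwarz inequality gives
$$\Delta_c(G\cup Y)\le\operatorname{diam}(G)+\frac W{|G|}\sum_{i\in Y}4r_i\le\operatorname{diam}(G)+4\sqrt{H/|G|}.$$
For $i\in Y$, the same bound holds with an additional term $4r_i$. Since $|G\cup Y|\le2|G|$ and the data volume has not decreased,
$$\tilde L(G\cup Y)\le6\hat L(G)+144H.$$
Adding the bounds for all groups and using (6) proves the lemma. ∎

## Appendix B: Hard Instances

**Lemma 6.** *Take a 3CNF formula with $m$ clauses, in which each clause has three distinct variables and each variable occurs at most five times. In time polynomial in $m$, $\rho$ and $\kappa$, one can construct an instance of imbalance $(\rho,\kappa)$ with the following properties, for a number $Q\ge\Gamma(\rho,\kappa)/62$ depending only on $\rho$ and $\kappa$.*

*(a) If the formula is satisfiable, then $\mathrm{OPT}\le79m$.*

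*(b) If every assignment violates at least $k$ clauses, then $\mathrm{OPT}\ge Qk/400$.*

*(c) In all cases, $\widetilde{\mathrm{OPT}}\ge Qm/1600$.*

*Proof.* Let $n=\lfloor\sqrt\rho\rfloor$, and let $T$ be the largest positive integer with $T^{30T}\le\kappa$. Then $\sqrt\rho\le2n$ and $\tau(\kappa)\le30(T+1)\le60T$. Put $Q=\max\{n,T\}$.

**Heavy clients.** We begin as in the usual reduction from satisfiability to set packing. For every pair of occurrences of complementary literals, create a *token* belonging to both occurrences. Each occurrence receives at most four such tokens. Add private tokens until every occurrence $o$ has a set $X_o$ of exactly eight.

Take orthonormal vectors $e_x$ for the tokens and $e_s,e'_s$ for the clauses. Create one client of direction $e_x$ for each token $x$. For each occurrence $o$ in clause $s$, create three clients of direction
$$\tfrac13\Big(e_s-\sum_{x\in X_o}e_x\Big).$$
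These are the *heavy* clients. There are at most $33m$ of them, and they will all have the same weight $\omega$. The *team* of $o$ consists of its three clients and its eight token clients. The directions of this team sum to $e_s$.

**Light clients.** Each clause $s$ also receives *light* clients, in one of two ways.

- *Instance A, used if $n\ge T$.* All updates have norm one, and $a=n$. Heavy clients have $\omega=\rho$ samples. Clause $s$ has $n$ light clients, each with one sample and direction $e_s$.
- *Instance B, used if $T>n$, so that $T\ge2$.* Every client has one sample, and $a=1$. Put $b=T^{10}$, $\theta_t=b^{-t}$ and $n_t=b^{2t}/T$. For $t=1,\dots,T$, clause $s$ has a *layer* of $n_t$ light clients with update $(n_T/n_t)(e_s+\theta_te'_s)$. Heavy updates have norm $\omega=b^{3T}\le\kappa$.

In both instances, the light clients of $s$ have total weight at most $\omega$, and their directions are within $1/100$ of $e_s$.

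**Proof of (a).** Fix a satisfying assignment and choose a true occurrence in each clause. The chosen teams are disjoint. Group each team with the light clients of its clause, and leave the other heavy clients alone. Each singleton has loss at most one, and the distance terms of a team sum to at most $44$.

In Instance A, the group of clause $s$ has direction $e_s$, and its data terms sum to at most $n(n+11)/(11\rho)\le2$.

In Instance B, its data terms sum to one. Its aggregate is proportional to $e_s+\varphi e'_s$, where $0\le\varphi\le Tn_T/\omega=\theta_T$. The distance terms of its light clients therefore sum to at most $\sum_tn_t\theta_t^2=1$.

In both cases the total loss is at most $46m+33m$.

**Served clauses.** Now fix any partition, and let $S(i)$ be the group of client $i$. Call a clause $s$ *served* if the heavy directions in some group sum to a positive multiple of $e_s$.

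Such a group contains a client of some occurrence $o$ in $s$. It also contains all eight token clients of $o$, since nothing else can cancel those coordinates. Different clauses are served by different groups, so the occurrences selected in this way share no token. No two of them are complementary. Hence all served clauses can be satisfied simultaneously.

Let $i$ be a light client of clause $s$, and suppose that $S=S(i)$ contains a heavy client. The members other than the light clients of $s$ carry at least half the weight, and each is at distance at least one from $i$. Thus
$$\Delta_i(S)\ge1/2.\tag{7}$$

Suppose in addition that $s$ is not served, and let $y$ be the sum of the heavy directions in $S$. The coordinates of $y$ are multiples of $1/3$, and its clause coordinates lie in $[0,3]$. Also $y\ne0$, since either a clause coordinate is positive or all the heavy members are token clients. Therefore some coordinate of $y$ other than the $e_s$ coordinate has magnitude at least $1/3$.

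Light clients contribute nothing to token coordinates and nonnegative amounts to the others. So the corresponding coordinate of $\sum_{j\in S}w_ju_j$ has magnitude at least $\omega/3$, while its $e_s$ coordinate lies in $[0,4\omega]$. This gives $\|z_S-e_s\|\ge1/\sqrt{145}$, and hence
$$\|u_i-z_S\|\ge1/20.\tag{8}$$

**A common bound for (b) and (c).** Let $F$ be a set of clauses. Suppose that numbers $d_i\ge\|u_i-z_{S(i)}\|^2$ satisfy $d_i\ge1/400$ whenever $i$ is a light client of a clause in $F$ and $S(i)$ contains a heavy client. We will prove that
$$\sum_i\Big(\frac a{D(S(i))}+d_i\Big)\ge\frac{Q|F|}{400}.\tag{9}$$
Part (b) follows by (8), taking $d_i=\|u_i-z_{S(i)}\|^2$ and $F$ to be the unserved clauses. Part (c) follows by (7) and Lemma 1, taking $d_i=4\Delta_i(S(i))^2$ and $F$ to be all clauses.

**Proof of (9) in Instance A.** Consider a group $S$ without heavy clients. If $|S|\le2n$, every member has a data term of at least $1/2$. If $|S|>2n$, then more than half the members have $d_i\ge1/2$, because at most one clause $s$ satisfies $\|e_s-z_S\|<1/\sqrt2$. In either case the group contributes at least $|S|/4$.

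Each light client of a clause in $F$ that lies outside these groups contributes at least $1/400$. The total is at least $n|F|/400$.

**Proof of (9) in Instance B.** The data terms of every group sum to one. Fix $s\in F$. If the values $d_i$ of its light clients sum to at least $T$, they supply the contribution required for $s$. Assume that they sum to less than $T$.

Call a client in layer $t$ *close* if $d_i\le2T/n_t=2T^2\theta_t^2$. At least half of each layer is close. Since $2T^2\theta_t^2<1/400$, a group containing a close client has no heavy member, and its direction is within $1/20+1/100$ of $e_s$. In particular, no group is counted in this way for two clauses. It suffices to show that the close clients of $s$ occupy at least $T$ groups.

Suppose they occupy fewer. Then for each $t$, some group $S_t$ contains at least $n_t/(2T)$ close clients of layer $t$. Project its weighted sum onto the plane spanned by $e_s$ and $e'_s$. Only light clients of $s$ contribute, so the projection is $\xi e_s+\xi'e'_s$ with
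$$0<\xi\le Tn_T,\qquad n_T\theta_t/(2T)\le\xi'\le\xi.$$
Its slope $\varphi_t=\xi'/\xi$ thus lies in $[\theta_t/(2T^2),1]$.

The distance from a client of layer $t$ to $z_{S_t}$ is at least its distance to the line of slope $\varphi_t$ in that plane, which is
$$\frac{|\varphi_t-\theta_t|}{\sqrt{(1+\varphi_t^2)(1+\theta_t^2)}}\ge\frac{|\varphi_t-\theta_t|}2.$$
Closeness gives $|\varphi_t-\theta_t|\le2\sqrt2\,T\theta_t$. Therefore
$$\varphi_t\in\big[\theta_t/(2T^2),\ 4T\theta_t\big].$$
These intervals are disjoint because $b>8T^3$. Hence $S_1,\dots,S_T$ are distinct, a contradiction. Each clause of $F$ thus contributes at least $T$, which proves (9). ∎

## Appendix C: Proofs of Theorems 1 and 3 and Corollary 1

**Theorem 1.** The upper bound follows from Theorem 2, since $\widetilde{\mathrm{OPT}}\le\tilde L(\Pi)$. For the lower bound, apply parts (a) and (c) of Lemma 6 to a formula with one clause. ∎

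**Theorem 3.** We use the following result of Feige [12, Proposition 2.1.2]. Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs exactly five times. There is an $\varepsilon>0$ such that it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least an $\varepsilon$ fraction of the clauses.

By Lemma 6, these two cases give $\mathrm{OPT}\le79m$ and $\mathrm{OPT}\ge\varepsilon Qm/400$, respectively. An algorithm with ratio at most $\varepsilon Q/(2\cdot79\cdot400)$ returns a partition of loss at most $\varepsilon Qm/800$ in the first case. Evaluating that loss to constant relative accuracy distinguishes the cases. Since $Q\ge\Gamma(\rho,\kappa)/62$, the theorem follows. ∎

**Corollary 1.** The reduction remains polynomial when $\rho$ and $\kappa$ are polynomial in $m$.

For the first statement, take $\kappa=1$ and $\rho=m^{2k}$, where $k$ is a fixed integer with $(k+1)(1-\eta)<k$. Then $N\le34m^{k+1}$, and the gap $\Omega(m^k)$ exceeds $N^{1-\eta}$ for large $m$.

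For the second, take $\rho=1$ and $\kappa=m$. Then $N\le33m+m^2$, and the gap is $\Omega(\tau(m))=\Omega(\log N/\log\log N)$. Theorem 2 gives the matching upper bound. ∎
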